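\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\vr}{\varrho}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Optimal Dividends Under Uncertainty About Drift and Jumps}
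\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the dividend problem for a L\'evy surplus with integrable large upward jumps, when an adverse player may distort both the drift and the jump measure at a cost. The insurer also collects a non-decreasing running reward whose Lipschitz constant is below the discount rate. We prove that a threshold strategy is optimal if the reward is concave and both the tail of the claims and the adverse player's response function are log-convex. The last condition holds for the Kullback--Leibler penalty and, with bounded distortions, for the Hellinger and reverse Kullback--Leibler penalties. Under the Kullback--Leibler penalty, a threshold is also optimal whenever the hazard rate of the claims is at most the ambiguity parameter. If, in addition, there is a Brownian part, the jumps have finite variation, and the response function is finite, then the value function is a classical solution of a non-local variational inequality, the threshold is unique, and the game has an equilibrium. This contains the theorem of Chakraborty, Cohen, and Young for Brownian motion. Cram\'er--Lundberg examples show that the bound on the hazard rate is sharp and that Kullback--Leibler is the critical power divergence: for every larger index, thresholds can fail even with exponential claims.
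\end{abstract}

\maketitle

\section{Introduction}\label{sec_1}

A central question about the dividend problem of De Finetti \cite{DeF} is when it is optimal to pay out exactly the surplus in excess of one fixed threshold. This is so for Brownian motion with drift; see Asmussen and Taksar \cite{AT}. With jumps it can fail, as Azcue and Muler \cite{AM} showed for gamma claims. For spectrally negative L\'evy processes, Avram, Palmowski, and Pistorius \cite{APP} gave a criterion in terms of the generator. Loeffen \cite{L}, Kyprianou, Rivero, and Song \cite{KRS}, and Loeffen and Renaud \cite{LR} then found successively weaker sufficient conditions, the last being a log-convex tail of the L\'evy measure. Bayraktar, Kyprianou, and Yamazaki \cite{BKY} treated upward jumps, and Yin, Yuen, and Shen \cite{YYS} treated certain processes with jumps in both directions.

All of these papers take the law of the surplus as known. Chakraborty, Cohen, and Young \cite{CCY} let an adverse player change the drift of a Brownian surplus, subject to a Kullback--Leibler penalty. They proved that the value function is a smooth, concave solution of a Hamilton--Jacobi--Bellman variational inequality (HJB-VI), and that a unique threshold is optimal. Other robust dividend problems for diffusions appear in Feng, Zhu, and Siu \cite{FZS}, Chen, Park, and Wong \cite{CPW}, and Boonen, Dela Vega, and Garces \cite{BDG}.

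Less is known when the jumps are uncertain. Feng, Siu, and Zhu \cite{FSZ}, whose work we describe from memory, consider the Cram\'er--Lundberg model with an uncertain arrival rate. They obtain an optimal band strategy and find cases in which it is not a threshold strategy. B\"auerle and Ja\'skiewicz \cite{BJ} obtain band policies in discrete time under entropic preferences, which are dual to a Kullback--Leibler penalty. Azze, D'Auria, and Ferrari \cite{ADF} give a verification theorem for an ergodic singular control problem, without ruin, with uncertain drift and arrival rate.

In this paper, the uncontrolled surplus is a L\'evy process with volatility $\sigma\ge0$ and L\'evy measure $\nu$, in which $\int_1^\infty z\,\nu(dz)<\infty$. The adverse player adds $\sigma\xi_t$ to the drift and replaces $\nu(dz)$ by $\theta_t(z)\nu(dz)$, so both the frequency and the size of the jumps are uncertain. The insurer maximizes
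\[
\inf_{\Q}\E^\Q\left[\int_{[0,\tau]}e^{-\vr t}\left\{\Big(f(X_t)+\frac{\xi_t^2}{2\kappa}+\int\ell(\theta_t(z))\,\nu(dz)\Big)dt+dD_t\right\}\right]
\]
over dividend processes $D$. Here $\tau$ is the time of ruin and $\ell$ is convex. As in \cite{CCY}, the reward $f$ is non-decreasing, with $f(0)=0$ and Lipschitz constant less than $\vr$.

The structure of the solution depends on the \emph{response function} $p=(\ell')^{-1}$. The adverse player multiplies the rate of a jump that costs the insurer $y$ by $p(y)$. For the Kullback--Leibler penalty, $p(y)=e^{\kappa y}$. The worst-case jump measure thus depends on the surplus through the unknown value function, and the scale functions of the risk-neutral theory are not available. The shooting method of \cite{CCY} does not apply either, because with upward jumps the equation is not an initial-value problem. Instead, we write the HJB-VI as a fixed-point problem for the derivative of the value function, by means of Skorokhod's reflection formula. As in \cite{APP,L,LR}, the decisive step is to check the inequality above the candidate threshold. Our main tool, Lemma \ref{lem_tan}, does this for the non-linear operator.

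Our results are the following.
\begin{itemize}\itemsep0em
\item A threshold strategy is optimal if $p$ and the tail of the downward jumps are log-convex and $f$ is concave. No Brownian part is needed, and the jumps may have infinite variation. If $p$ takes the value $\infty$, the distortions $\theta$ are required to be bounded (Theorem \ref{thm_main}(1)).
\item The same conclusion holds, with no convexity or concavity, if the hazard rate of the claims is at most some $\gamma$ and $p$ grows at exponential rate at least $\gamma$ (Theorem \ref{thm_main}(1)).
\item In both cases, if $\sigma>0$, the jumps have finite variation, and $p$ is finite, we obtain a $\cC^2$ value function, a unique threshold, an explicit test for that threshold to be zero, and an equilibrium. If there are also no upward jumps, the value function is concave (Theorem \ref{thm_main}(2)--(4)). The case $\nu=0$ is \cite[Theorem 3.1]{CCY}.
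\item For the power divergence of index $\alpha$ and $f=0$, thresholds are optimal for all log-convex tails if and only if $\alpha\le1$. For the Kullback--Leibler penalty, which is $\alpha=1$, the bound on the hazard rate is sharp, and concavity of $f$ cannot be dropped from the first item (Theorem \ref{thm_sharp}).
\end{itemize}

Section \ref{sec_2} sets up the game, and Section \ref{sec_3} solves it. Section \ref{sec_4} shows how the optimality of thresholds depends on the penalty.

\section{The stochastic model}\label{sec_2}

We first describe the surplus and the penalty, and then the game.

\subsection{Surplus and penalty}
Let $(\Omega,\cF,\mathbb F=\{\cF_t\},\PP)$ satisfy the usual conditions. It carries an $\mathbb F$-Brownian motion $W$ (also when $\sigma=0$) and an $\mathbb F$-Poisson random measure $N$ with intensity $dt\,\nu(dz)$. The measure $\nu$ on $\R\setminus\{0\}$ satisfies $\int(z^2\wedge1)\,\nu(dz)<\infty$ and $\int_1^\infty z\,\nu(dz)<\infty$. With $\tilde N=N-dt\,\nu(dz)$, $m\in\R$, and $\sigma\ge0$, let
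\[
Y_t=mt+\sigma W_t+\int_0^t\!\!\int_{|z|\le1}z\,\tilde N(ds,dz)+\int_0^t\!\!\int_{|z|>1}z\,N(ds,dz).
\]
We call the downward jumps \emph{claims}, and we write $\Pi(z)=\nu((-\infty,-z))$, $z>0$, for their tail.

A \emph{response function} is a continuous, non-decreasing $p:\R\to[0,\infty]$ that is Lipschitz near $0$ and has $p(0)=1$. Set
\[
\psi(y)=\int_0^yp(w)\,dw,\qquad \ell(\theta)=\sup_{y\in\R}\{\theta y-\psi(y)\},\quad\theta\ge0.
\]
Then $\psi$ is non-decreasing, $\psi(y)\ge y$, $\ell\ge0$, $\ell(1)=0$, and
\begin{equation}\label{fenchel}
\ell(\theta)-\theta y\ge-\psi(y),\qquad\text{with equality if }\theta=p(y)<\infty.
\end{equation}
The choice $p\equiv1$ means that the jumps are known. For $\kappa>0$, the \emph{power divergence} of index $\alpha\in\R$ (Cressie and Read \cite{CR}) is given by
\begin{equation}\label{power}
\ell(\theta)=\frac{\theta^\alpha-\alpha\theta+\alpha-1}{\kappa\alpha(\alpha-1)},\qquad p(y)=\big[(1+(\alpha-1)\kappa y)^+\big]^{1/(\alpha-1)},
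\end{equation}
with limits taken at $\alpha=0,1$. The indices $0$, $1/2$, $1$, and $2$ give the reverse Kullback--Leibler, Hellinger, Kullback--Leibler, and $\chi^2$ divergences between jump measures. On $\R_+$, the function $\log p$ is convex for $\alpha\le1$ and strictly concave for $\alpha>1$. The function $p$ is finite exactly when $\alpha\ge1$.

\subsection{Stochastic game}
Fix a discount rate $\vr>0$, an ambiguity parameter $\kappa\ge0$, and a response function $p$.

\begin{definition}[admissible strategies]
For $x\ge0$, let $\cA(x)$ be the set of adapted, non-decreasing, right-continuous processes $D$, with $D_{0-}=0$, for which the surplus
\[
X_t=x+Y_t-D_t,\qquad X_{0-}=x,
\]
satisfies $X_t\ge0$ whenever $\Delta D_t>0$.

A \emph{kernel} consists of a progressively measurable $\xi_t$ and a predictable $\theta_t(z)\ge0$ such that
\[
\int_0^t\Big(\xi_s^2+\int\big(\sqrt{\theta_s(z)}-1\big)^2\nu(dz)\Big)ds<\infty,\qquad t\ge0,
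\]
and such that the stochastic exponential $Z$ of $\int\xi\,dW+\iint(\theta-1)\,d\tilde N$ is a martingale. If $p$ takes the value $\infty$, we also require $\theta$ to be bounded, by a constant that may depend on the kernel. A kernel defines a probability measure $\Q$ on each $\cF_t$ by $d\Q=Z_t\,d\PP$. Let $\cQ$ be the set of these $\Q$.
\end{definition}

By Girsanov's theorem \cite[Section III.3]{JS}, $W-\int\xi\,dt$ is a $\Q$-Brownian motion, and $N$ has $\Q$-compensator $\theta_t(z)\,dt\,\nu(dz)$. The process $Z$ is a martingale whenever $\xi$ and $\int(\theta-1)^2d\nu$ are bounded. We call the values $\xi=0$, $\theta\equiv1$ \emph{neutral}.

\medskip\noindent{\bf The payoff function.}
Let $\tau=\inf\{t\ge0:X_t<0\}$. Let $f\ge0$ be the running reward, extended by zero to $(-\infty,0)$. Define
\[
\Lambda_t=\frac{\xi_t^2}{2\kappa}+\int\ell(\theta_t(z))\,\nu(dz),\qquad A_t=\int_{[0,t]}e^{-\vr s}\big\{(f(X_s)+\Lambda_s)\,ds+dD_s\big\}.
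\]
When $\kappa=0$, we read $\xi^2/(2\kappa)$ as $0$ for $\xi=0$ and as $\infty$ otherwise. The payoff and the value function are
\[
J(x,D,\Q)=\lim_{T\to\infty}\E^\Q[A_{\tau\wedge T}],\qquad V(x)=\sup_{D\in\cA(x)}\inf_{\Q\in\cQ}J(x,D,\Q).
\]
The payoff does not change if the kernel is made neutral after $\tau$.

\begin{remark}\label{rem_src}
If $p(y)=e^{\kappa y}$ with $\kappa>0$, then $\kappa\,\E^\Q\int_0^t\Lambda_s\,ds$ is the relative entropy of $\Q$ with respect to $\PP$ on $\cF_t$. The penalty is then the discounted Kullback--Leibler divergence used in \cite{CCY}. If $\nu=0$ and $\sigma>0$, then $\tau$ is almost surely the hitting time of $0$, as in that paper. The kernels admitted there form a subclass of ours that contains all bounded kernels.
\end{remark}

\section{Solution of the stochastic game}\label{sec_3}

\subsection{Threshold strategies}

\begin{definition}
For $x,\beta\ge0$, the $\beta$-threshold strategy is
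\begin{equation}\label{thr}
D^\beta_t=\sup_{s\le t}\,(x+Y_s-\beta)^+.
\end{equation}
The threshold $\beta$ is \emph{optimal} if $V(x)=\inf_{\Q\in\cQ}J(x,D^\beta,\Q)$ for every $x\ge0$.
\end{definition}

Under $D^\beta$ we have $X\le\beta$, and dividends are paid only at times when $X_t=\beta$. In particular, $D^\beta\in\cA(x)$.

\subsection{The HJB variational inequality and the value function}

The next two assumptions are in force throughout this section. The first is the one made in \cite{CCY}.

\begin{assumption}\label{as_f}
The function $f$ is non-decreasing, $f(0)=0$, and $f$ is Lipschitz with constant $\vr-\delta$ for some $\delta>0$.
\end{assumption}

\begin{assumption}\label{as_main}
At least one of the following holds.
\begin{enumerate}
\item[(I)] $\Pi$ is positive and log-convex on $(0,\infty)$, $p$ is log-convex on $\R_+$, and $f$ is concave on $\R_+$.
\item[(II)] For some $\gamma\ge0$, both $e^{\gamma z}\Pi(z)$ and $e^{-\gamma z}p(z)$ are non-decreasing in $z>0$.
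\end{enumerate}
\end{assumption}

In either case, $\Pi$ is locally Lipschitz, so the claims have a density $\pi=-\Pi'$. Under (I) we take the right derivative, and then $\pi$ and the hazard rate $h=\pi/\Pi$ are non-increasing. Under (II) we may take $\pi\le\gamma\Pi$. For the Kullback--Leibler penalty, (II) says that the hazard rate is at most $\kappa$. If there are no claims, (II) holds with $\gamma=0$.

For $x>0$, define
\begin{equation}\label{g}
g(x)=m-\tfrac12\kappa\sigma^2+f(x)-\vr x-\int\big\{\psi((-z)\wedge x)+z\one_{\{|z|\le1\}}\big\}\nu(dz)\in[-\infty,\infty).
\end{equation}
The function $g(x)+\delta x$ is non-increasing. Hence $\bar\beta=\sup\{x>0:g(x)\ge0\}$ is finite, with $\sup\emptyset=0$.

We call the model \emph{regular} if $\sigma>0$, $\int(|z|\wedge1)\,\nu(dz)<\infty$, and $p$ is finite. In a regular model, set
\[
c=m-\int_{|z|\le1}z\,\nu(dz),\qquad\lambda=\int_0^\infty z\,\nu(dz),\qquad L=1+\frac{|c|+\lambda}{\delta}.
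\]
Functions $\phi$ on $\R_+$ are always extended by zero to $(-\infty,0)$. Let
\begin{align*}
\cH^{\xi,\theta}\phi(x)={}&\tfrac12\sigma^2\phi''(x)+(c+\sigma\xi)\phi'(x)-\vr\phi(x)+f(x)+\frac{\xi^2}{2\kappa}\\
&+\int\big\{\theta(z)(\phi(x+z)-\phi(x))+\ell(\theta(z))\big\}\nu(dz).
\end{align*}
By \eqref{fenchel}, the infimum over $(\xi,\theta)$ equals $\cH\phi=\frac12\sigma^2\phi''+H(\phi')+\cN\phi$, in which
\[
H(s)=cs-\tfrac12\kappa\sigma^2s^2,\qquad\cN\phi(x)=f(x)-\vr\phi(x)-\int\psi\big(\phi(x)-\phi(x+z)\big)\nu(dz).
\]
Note that $g=\cH\phi$ for $\phi(x)=x^+$. The HJB-VI is
\begin{equation}\tag{HJB}\label{HJB}
\cH\phi(x)\vee\big[1-\phi'(x)\big]=0,\quad x>0,\qquad\phi(0)=0.
\end{equation}
We look for a solution $\phi\in\cC^2(\R_+)$ that satisfies, for some $\beta\ge0$,
\begin{equation}\label{FB}
\begin{cases}
\cH\phi(x)=0\ \text{ and }\ \phi'(x)>1,&0\le x<\beta,\\
\cH\phi(x)<0\ \text{ and }\ \phi'(x)=1,&x>\beta,\\
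\phi(0)=0.
\end{cases}
\end{equation}
Such a function gives the adverse player the feedback rule
\begin{equation}\label{feedback}
\xi^\phi(x)=-\kappa\sigma\phi'(x),\qquad
\theta^\phi(x,z)=\begin{cases}p\big(\phi(x)-\phi(x+z)\big),&x\le L,\\1,&x>L.\end{cases}
\end{equation}
Given $D\in\cA(x)$, let $\Q^\phi(D)$ have the kernel $(\xi^\phi(X_{t-}),\theta^\phi(X_{t-},\cdot))$ for $t\le\tau$ and the neutral kernel afterwards. The function $\xi^\phi$ is bounded, and the cutoff at $L$ ensures $|\theta^\phi(x,z)-1|\le C(|z|\wedge1)$. Therefore $\Q^\phi(D)\in\cQ$.

\begin{theorem}\label{thm_main}
Suppose Assumptions \ref{as_f} and \ref{as_main} hold.
\begin{enumerate}
\item[(1)] There is an optimal threshold $\beta\in[0,\bar\beta]$.
\end{enumerate}
If the model is regular, then the following also hold.
\begin{enumerate}
\item[(2)] $V$ is the unique $\cC^2(\R_+)$ solution of \eqref{HJB} with bounded derivative, and it solves \eqref{FB}. If $\nu((0,\infty))=0$, then $V$ is concave.
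\item[(3)] The optimal threshold is unique. It is zero if and only if
\[
g(0+)=c-\tfrac12\kappa\sigma^2-\int_0^\infty\psi(-z)\,\nu(dz)\le0.
\]
Otherwise, $0<\beta\le\bar\beta\le g(0+)/\delta$.
\item[(4)] The strategy $D^\beta$ and the bounded feedback rule $(\xi^V,\theta^V)$ form an equilibrium: for all $x\ge0$,
\[
V(x)=J\big(x,D^\beta,\Q^V(D^\beta)\big)=\inf_{\Q\in\cQ}J(x,D^\beta,\Q)=\sup_{D\in\cA(x)}J\big(x,D,\Q^V(D)\big).
\]
\end{enumerate}
\end{theorem}

We derive the theorem from six propositions, which are proved in Section \ref{sec_proofs}. The first five concern regular models. We write $G(x)=\cH^{\xi^\phi(x),\theta^\phi(x,\cdot)}\phi(x)$ and
\[
R_t=\int_0^te^{-\vr s}(\phi'(X_s)-1)\,dD^c_s+\sum_{0\le s\le t}e^{-\vr s}\int_{X_s}^{X_s+\Delta D_s}(\phi'(y)-1)\,dy,
\]
in which $D^c$ is the continuous part of $D$.

\begin{proposition}\label{p_up}
Let $\phi\in\cC^2(\R_+)$ solve \eqref{FB}. Then $G\le0$ on $\R_+$ and $G<0$ on $(\beta,\infty)$. For $D\in\cA(x)$, $\Q=\Q^\phi(D)$, and every bounded stopping time $S\le\tau$,
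\begin{equation}\label{up}
\E^\Q\Big[A_S+e^{-\vr S}\phi(X_S)+R_S+\int_0^Se^{-\vr t}|G(X_t)|\,dt\Big]\le\phi(x).
\end{equation}
In particular, $J(x,D,\Q^\phi(D))\le\phi(x)$.
\end{proposition}

\begin{proposition}\label{p_low}
Let $\phi\in\cC^2(\R_+)$ solve \eqref{FB}, and let $D=D^\beta$. For all $\Q\in\cQ$ and $T>0$,
\begin{equation}\label{low}
\phi(x)\le\E^\Q[A_{\tau\wedge T}]+e^{-\vr T}\phi(\beta).
\end{equation}
In particular, $\phi(x)\le J(x,D^\beta,\Q)$.
\end{proposition}

\begin{proposition}\label{p_ex}
Problem \eqref{FB} has a solution $\phi\in\cC^2(\R_+)$ with $\beta\le\bar\beta$, and $\beta=0$ if and only if $g(0+)\le0$. This $\phi$ is the only $\cC^2(\R_+)$ solution of \eqref{HJB} with bounded derivative.
\end{proposition}

\begin{proposition}\label{p_un}
No threshold other than the $\beta$ of Proposition \ref{p_ex} is optimal.
\end{proposition}

\begin{proposition}\label{p_conc}
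If $\nu((0,\infty))=0$, then $V$ is concave.
\end{proposition}

\begin{proposition}\label{p_gen}
Every model, regular or not, has an optimal threshold in $[0,\bar\beta]$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Part (1) is Proposition \ref{p_gen}. In a regular model, take $\phi$ and $\beta$ from Proposition \ref{p_ex}. Propositions \ref{p_up} and \ref{p_low} give
\begin{equation}\label{chain}
\phi(x)\le\inf_{\Q}J(x,D^\beta,\Q)\le V(x)\le\sup_DJ(x,D,\Q^\phi(D))\le\phi(x).
\end{equation}
Thus $V=\phi$, and (4) holds. Parts (2) and (3) now follow from Propositions \ref{p_ex}--\ref{p_conc} and the inequality $g(x)\le g(0+)-\delta x$.
\end{proof}

\begin{remark}
If $\nu=0$ and $\sigma>0$, we may take $p\equiv1$. The model is then regular, (II) holds, and $g(0+)=m-\kappa\sigma^2/2$. By Remark \ref{rem_src}, we recover \cite[Theorem 3.1]{CCY}. For a second example, consider claim sizes with density $ze^{-z}$, for which thresholds need not be optimal without ambiguity \cite{AM}. Their hazard rate is less than $1$. Under the Kullback--Leibler penalty with $\kappa\ge1$, a threshold is therefore optimal, whatever the premium, claim rate, volatility, and discount rate.
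\end{remark}

\subsection{Proofs of Propositions \ref{p_up}--\ref{p_gen}}\label{sec_proofs}

The model is regular until the proof of Proposition \ref{p_gen}. Let $\cK$ be the set of $\phi\in\cC^1(\R_+)$ with $\phi(0)=0$ and with bounded derivative $\phi'\ge1$. If $\phi\in\cK$ and $\phi'\le M$, then the integrand in $\cN\phi(x)$ is bounded in absolute value by
\begin{equation}\label{dom}
Mz\quad\text{for }z>0,\qquad Mp(Mx)(|z|\wedge x)\quad\text{for }z<0.
\end{equation}
So $\cN\phi$ is continuous on $\R_+$. Because $\psi(y)\ge y$ and $\phi(x)\ge x$,
\begin{equation}\label{Nbound}
\cN\phi(x)\le f(x)-\vr\phi(x)+\int(\phi(x+z)-\phi(x))\,\nu(dz)\le-\delta x+\lambda\sup_{y\ge x}\phi'(y).
\end{equation}
Monotonicity of $\psi$ gives a maximum principle. If $\phi_1,\phi_2\in\cK$ and $\phi_1-\phi_2$ has a positive global maximum at $x$, then
\begin{equation}\label{MP}
\cN\phi_1(x)<\cN\phi_2(x),\qquad\text{and}\qquad\cH\phi_1(x)<\cH\phi_2(x)\ \text{ if both are $\cC^2$ near $x$}.
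\end{equation}

For $\phi\in\cK\cap\cC^2(\R_+)$ and a bounded stopping time $S\le\tau$, It\^o's formula gives, $\Q$-a.s.,
\begin{equation}\label{ito}
A_S+e^{-\vr S}\phi(X_S)+R_S=\phi(x)+\int_0^Se^{-\vr t}\,\cH^{\xi_t,\theta_t}\phi(X_t)\,dt+M_S,
\end{equation}
in which $M$ is a $\Q$-local martingale with $M_0=0$, provided that
\begin{equation}\label{integ}
\int_0^S\Big(\Lambda_t+\int|\phi(X_t+z)-\phi(X_t)|\,\theta_t(z)\,\nu(dz)\Big)dt<\infty\qquad\Q\text{-a.s.}
\end{equation}
The kink of $\phi$ at $0$ causes no difficulty. One applies It\^o's formula to a $\cC^2$ extension of $\phi|_{\R_+}$ and corrects the only jump that can end below zero, namely the one at $\tau$. Each jump is then split into the part due to $Y$, which is compensated, and the part due to $D$.

\begin{proof}[Proof of Proposition \ref{p_up}]
If $\beta>0$, then $0=\cH\phi(\beta)\le c+\lambda-\delta\beta$ by continuity and \eqref{Nbound}. So $\beta<L$ in all cases. On $[0,L]$, we have $G=\cH\phi$ by \eqref{fenchel}. For $x>L$, the second inequality in \eqref{Nbound} gives $G(x)\le c+\lambda-\delta x<0$. This proves the statements about $G$.

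The feedback kernel satisfies \eqref{integ}. By \eqref{ito}, $\phi(x)+M_S$ equals the sum of the four non-negative terms in \eqref{up}. A non-negative local martingale is a supermartingale, which proves \eqref{up}. For the last statement, take $S=\tau\wedge T$ and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p_low}]
If $\beta=0$, then $\phi(x)=x=A_0$. So let $\beta>0$, and assume $\E^\Q[A_{\tau\wedge T}]<\infty$. Up to time $\tau$, a jump of size $z$ triggers a dividend of at least $(z-\beta)^+$. Hence
\[
\E^\Q\int_0^{\tau\wedge T}\!\!\int(z-\beta)^+\theta_t(z)\,\nu(dz)\,dt<\infty.
\]
For $y\in[0,\beta]$, we have $|\phi(y+z)-\phi(y)|\le C\{(|z|\wedge1)+(z-\beta)^+\}$. Together with $\theta\le2+2(\sqrt\theta-1)^2$, this shows that \eqref{integ} holds for $S=\tau\wedge T$.

In \eqref{ito}, we have $R=0$ and $\cH^{\xi_t,\theta_t}\phi(X_t)\ge\cH\phi(X_t)=0$ for $t<\tau$. Also, $0\le\phi(X_t)\le\phi(\beta)$, and $\phi(X_\tau)=0$ on $\{\tau<\infty\}$. Localizing $M$ and using dominated convergence gives \eqref{low}.
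\end{proof}

The next lemma is the main step. It controls the non-local operator when a function is continued along one of its tangents.

\begin{lemma}\label{lem_tan}
Let $\varphi\in\cK$ have a Lipschitz derivative, let $a\ge0$, and set $s=\varphi'(a)$. Suppose $\varphi'\ge s$ on $[0,a]$. If $\nu((0,\infty))>0$, suppose also that $\varphi'\ge s$ on $[a,\infty)$. If $a>0$, suppose that
\begin{equation}\label{third}
\liminf_{x\downarrow a}\frac{\cN\varphi(x)-\cN\varphi(a)}{x-a}\le0.
\end{equation}
Let $\phi=\varphi$ on $[0,a]$ and $\phi(x)=\varphi(a)+s(x-a)$ for $x>a$. Then $\cN\phi(x)<\cN\varphi(a)$ for all $x>a$.
\end{lemma}

\begin{proof}
\emph{Step 1: Differentiation.}
On a compact subinterval of $(0,\infty)$, the map $x\mapsto\psi(\varphi(x)-\varphi(x+z))$ is Lipschitz with constant $C(|z|\wedge1)$, and it is differentiable except at $x=-z$. The measure $\nu$ has no atoms in $(-\infty,0)$. Therefore $\cN\varphi-f$ is locally Lipschitz and differentiable on $(0,\infty)$, with
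\[
(\cN\varphi-f)'(x)=-\vr\varphi'(x)+\int p\big(\varphi(x)-\varphi(x+z)\big)\big(\varphi'(x+z)-\varphi'(x)\big)\nu(dz).
\]
The same formula holds for $\phi$. For positive $x\ge a$, it reads $(\cN\phi-f)'(x)=K(x)-\vr s$, in which
\begin{equation}\label{K}
K(x)=\int_0^ap\big(\phi(x)-\phi(y)\big)(\phi'(y)-s)\,\pi(x-y)\,dy-s\,p(\phi(x))\,\Pi(x).
\end{equation}
At $x=a$, the expressions for $\varphi$ and $\phi$ differ only through the upward jumps. Our hypotheses thus give
\begin{equation}\label{ata}
\cN\phi(a)\le\cN\varphi(a),\qquad\text{and}\qquad K(a)-\vr s\le(\cN\varphi-f)'(a)\quad\text{if }a>0.
\end{equation}
It is therefore enough to prove
\begin{equation}\label{goal}
f'(x)+K(x)-\vr s<0\qquad\text{for almost every }x>a.
\end{equation}
Because $s\ge1$ and $f'\le\vr-\delta$, this inequality holds wherever $K\le0$. That settles the case $a=0$. For $x>a>0$ and $y\in[0,a]$, define
\[
\mu_x(y)=p\big(\phi(x)-\phi(y)\big)\,\Pi(x-y).
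\]

\smallskip\emph{Step 2: Condition} (II).
The function $y\mapsto\mu_x(y)e^{\gamma(\phi(y)-y)}$ is non-increasing, and $\pi\le\gamma\Pi$. So the integral in \eqref{K} is at most
\[
\mu_x(0)\int_0^a\gamma(\phi'(y)-1)\,e^{-\gamma(\phi(y)-y)}\,dy\le\mu_x(0).
\]
Hence $K(x)\le(1-s)\mu_x(0)\le0$, and \eqref{goal} holds.

\smallskip\emph{Step 3: Condition} (I).
We claim that
\begin{equation}\label{claim}
a<x_1<x_2\ \text{ and }\ K(x_2)>0\qquad\Longrightarrow\qquad K(x_1)>K(x_2).
\end{equation}
Write $\mu=\mu_{x_2}$ and $r=\mu_{x_2}/\mu_{x_1}$. Then $\log r(y)$ is a sum of increments of the convex functions $\log p$ and $\log\Pi$, over intervals of fixed length that move to the left as $y$ increases. So $r$ is non-increasing. Define a non-negative measure on $[0,a]$ by
\[
B(dy)=\mu(y)\,h(x_2-y)\,(\phi'(y)-s)\,dy.
\]
Then $K(x_2)=B([0,a])-s\mu(0)>0$. Hence there is $y_1\in(0,a)$ with
\[
B([0,y_1])=s\mu(0),\qquad B([y_1,a])=K(x_2).
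\]

We show that $r(y_1)<1$. Otherwise, $r(y)\ge1$ for all $y\le y_1$. For such $y$, the function $x\mapsto\log\mu_x(y)$ is convex on $(a,\infty)$, because $\phi$ is affine there, and it is at least as large at $x_2$ as at $x_1$. Its right derivative at $x_2$ is thus non-negative. With $k$ denoting the right derivative of $\log p$, this means
\[
s\,k\big(\phi(x_2)-\phi(y)\big)\ge h(x_2-y).
\]
The function $\mu$ is Lipschitz on $[0,a]$, and for almost every $y\le y_1$ we obtain
\[
-s\mu'(y)=s\mu(y)\big\{k\big(\phi(x_2)-\phi(y)\big)\phi'(y)-h(x_2-y)\big\}\ge\mu(y)\,h(x_2-y)\,(\phi'(y)-s).
\]
Integration gives $B([0,y_1])\le s\mu(0)-s\mu(y_1)<s\mu(0)$, a contradiction. So $r(y_1)<1$.

Since $h(x_1-y)\ge h(x_2-y)$ and $1/r$ is non-decreasing,
\[
K(x_1)\ge\int_0^a\frac{B(dy)}{r(y)}-\frac{B([0,y_1])}{r(0)}\ge\int_{y_1}^a\frac{B(dy)}{r(y)}\ge\frac{K(x_2)}{r(y_1)}>K(x_2).
\]
This proves \eqref{claim}.

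Next, $K(a+)=K(a)$ by dominated convergence, because $(\phi'(y)-s)\pi(x-y)\le C(a-y)\pi(a-y)$, which is integrable. If $x>a$ and $K(x)>0$, then \eqref{claim} shows that $K$ is strictly decreasing on $(a,x]$, so $K(x)<K(a)$. Concavity of $f$, \eqref{ata}, and \eqref{third} now give
\[
f'(x)+K(x)-\vr s<f'(a+)+K(a)-\vr s\le\lim_{y\downarrow a}\frac{\cN\varphi(y)-\cN\varphi(a)}{y-a}\le0
\]
whenever $f'(x)$ exists. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p_ex}]
If $g(0+)\le0$, then $g<0$ on $(0,\infty)$, so $\phi(x)=x$ solves \eqref{FB} with $\beta=0$. In Steps 1--3, we assume $g(0+)>0$.

\smallskip\emph{Step 1: A fixed point.}
Let $C_1=2(|c|+\lambda)/\sigma^2$, and consider the closed convex set
\[
\mathcal U=\big\{u\in\cC([0,L]):1\le u(x)\le e^{C_1(L-x)}\big\}.
\]
Extend $u\in\mathcal U$ by $1$ to $(L,\infty)$, and let $\varphi_u(x)=\int_0^xu$, so that $\varphi_u\in\cK$. On $[0,L]$, define
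\[
F_u=\frac2{\sigma^2}\big(H(u)+\cN\varphi_u\big),\qquad U_u(x)=\int_0^xF_u(y)\,dy,\qquad\mathcal Tu(x)=1+\max_{[x,L]}U_u-U_u(x).
\]
By \eqref{Nbound}, $F_u(x)\le C_1e^{C_1(L-x)}$. Hence $\mathcal T$ maps $\mathcal U$ into itself. By \eqref{dom}, the functions $F_u$ are uniformly bounded, so the functions $\mathcal Tu$ are uniformly Lipschitz. By \eqref{dom} and dominated convergence, $\mathcal T$ is continuous in the uniform norm. Schauder's theorem gives a fixed point $u$, which is Lipschitz. We write $\varphi$, $F$, and $U$ for the associated functions.

\smallskip\emph{Step 2: The free boundary.}
Let $\beta$ be the smallest maximizer of $U$ on $[0,L]$. Then $u(\beta)=1$. By \eqref{Nbound}, $\frac12\sigma^2F(L)\le c+\lambda-\delta L<0$, so $\beta<L$. If $\beta$ were zero, we would have $F(0)\le0$, whereas $u(0)=1$ and $\varphi(z)\ge z$ would give
\[
\tfrac12\sigma^2F(0)=H(1)-\int_0^\infty\psi(-\varphi(z))\,\nu(dz)\ge g(0+)>0.
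\]
Thus $0<\beta<L$ and $F(\beta)=0$.

On $[0,\beta]$, we have $u=1+U(\beta)-U$. So $u>1$ on $[0,\beta)$ and $u'=-F$ there. In other words, $\varphi\in\cC^2([0,\beta])$, $\cH\varphi=0$ on $[0,\beta)$, and $\varphi''(\beta-)=0$.

As $x\downarrow\beta$, we have $0\le u(x)-1\le U(\beta)-U(x)=o(x-\beta)$, so $H(u(x))-H(1)=o(x-\beta)$. Because $\beta$ maximizes $U$, there are $x_n\downarrow\beta$ with $F(x_n)\le0=F(\beta)$. These two facts give \eqref{third} at $a=\beta$. Let $\phi$ be the function of Lemma \ref{lem_tan}, with $s=1$. Then $\phi\in\cC^2(\R_+)$ and
\begin{equation}\label{strict}
\cH\phi(x)=H(1)+\cN\phi(x)<H(1)+\cN\varphi(\beta)=0,\qquad x>\beta.
\end{equation}

\smallskip\emph{Step 3: $\phi=\varphi$.}
Suppose $b=\sup\{x:u(x)>1\}>\beta$. Then $b\le L$ and $u(b)=1$, that is, $U(b)=\max_{[b,L]}U$. If $x<b$ and $u(x)>1$, it follows that $U(y)>U(x)$ for some $y\in(x,b]$, so $F$ is positive somewhere in $(x,b)$. Such points $x$ accumulate at $b$, and hence $F(b)\ge0$. On the other hand, $\varphi-\phi$ has a positive global maximum at $b$. By \eqref{MP} and \eqref{strict},
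\[
\tfrac12\sigma^2F(b)=H(1)+\cN\varphi(b)<H(1)+\cN\phi(b)<0,
\]
a contradiction. So $\phi=\varphi$, and $\phi$ solves \eqref{FB}. Moreover, $\phi(\beta)\ge\beta$ and $\phi(\beta)-\phi(\beta+z)\ge(-z)\wedge\beta$ for every $z$. Therefore $0=\cH\phi(\beta)\le g(\beta)$, which gives $\beta\le\bar\beta$.

\smallskip\emph{Step 4: Uniqueness.}
Let $\phi_1,\phi_2\in\cC^2(\R_+)$ solve \eqref{HJB} and have bounded derivatives. By \eqref{Nbound}, $\cH\phi_i(x)\le\frac12\sigma^2\phi_i''(x)+C-\delta x$. For large $x$, then, $\phi_i'(x)>1$ implies $\phi_i''(x)\ge1$. Since $\phi_i'$ is bounded, it must equal $1$ for all large $x$. So $\phi_1-\phi_2$ is eventually constant and attains its maximum.

Suppose this maximum is positive, and let $x_0>0$ be the smallest maximizer. There are points arbitrarily close to $x_0$ at which $\phi_1'>\phi_2'\ge1$, and $\cH\phi_1=0$ at those points. By continuity and \eqref{MP}, $0=\cH\phi_1(x_0)<\cH\phi_2(x_0)\le0$, which is impossible. Hence $\phi_1\le\phi_2$, and equality follows by symmetry.
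\end{proof}

The chain \eqref{chain} uses only the three propositions proved so far. From now on, we may therefore use $V=\phi$ in regular models.

\begin{proof}[Proof of Proposition \ref{p_un}]
Let $b\ne\beta$, $x=b\vee\beta$, and $D=D^b$. If $b<\beta$, then $R_0=\int_b^\beta(V'-1)>0$. If $b>\beta$, then $X$ stays in $(\beta,b]$ for a positive time, and $G<0$ there. In both cases, \eqref{up} with $S=\tau\wedge T$ and $T\to\infty$ gives $J(x,D^b,\Q^V(D^b))<V(x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p_conc}]
Suppose $V'(x_1)<V'(x_2)$ for some $x_1<x_2$. Then $x_2<\beta$. Let $a<x_2$ minimize $V'$ on $[0,x_2]$, and let $s=V'(a)>1$. We have $V''(a)\ge0$, so $H(s)+\cN V(a)\le0$. If $a>0$, then $V''(a)=0$, and $V''\ge0$ along a sequence decreasing to $a$. Since $\cN V=-\frac12\sigma^2V''-H(V')$ near $a$, condition \eqref{third} holds.

By Lemma \ref{lem_tan}, the continuation $\phi$ of $V|_{[0,a]}$ along its tangent satisfies $\cH\phi<0$ on $(a,\infty)$. The difference $V-\phi$ vanishes on $[0,a]$, is positive at $x_2$, and decreases on $[\beta,\infty)$. It thus has a positive global maximum at some $x_3\in(a,\beta]$. By \eqref{MP}, $0=\cH V(x_3)<\cH\phi(x_3)<0$, a contradiction.
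\end{proof}

\begin{proof}[Proof of Proposition \ref{p_gen}]
We approximate the model by regular ones on the same probability space.

\smallskip\emph{Step 1: The approximating models.}
For $\ep\in(0,1)$, let $\chi_\ep(z)=(-\ep)\vee(z\wedge\ep)$ and $j_\ep(z)=z-\chi_\ep(z)$. Define
\[
Y^\ep_t=Y_t+\ep W_t-\int_0^t\!\!\int\chi_\ep(z)\,\tilde N(ds,dz),\qquad d_\ep=\Big(\ep^2+\int\chi_\ep^2\,d\nu\Big)^{1/2}.
\]
Then $d_\ep\to0$ as $\ep\to0$. The L\'evy process $Y^\ep$ has volatility $\sigma+\ep$, jumps $j_\ep(z)$ of finite activity, and claim tail $\Pi(\cdot+\ep)$.

If $p$ is finite, let $p_\ep=p$. Otherwise, choose $y_\ep>0$ with $p(y_\ep)=1/\ep$, let $p_\ep=p$ on $(-\infty,y_\ep]$, and continue $\log p_\ep$ linearly beyond $y_\ep$. The slope is the right derivative of $\log p$ at $y_\ep$ under (I), and it is $\gamma$ under (II). Then $p_\ep\le p$ and $p_\ep\to p$ pointwise. The associated functions satisfy $\psi_\ep\le\psi$ and $\ell_\ep\ge\ell$. Also, $\ell_\ep(\theta)=\ell(\theta)$ for $\theta\le1/\ep$, because for such $\theta$ both suprema may be restricted to $y\le y_\ep$.

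The model $(Y^\ep,p_\ep)$ is regular and satisfies Assumption \ref{as_main}. Let $\phi_\ep$ and $\beta_\ep$ be given by Proposition \ref{p_ex}. We continue to index kernels by the marks $z$ of $N$. Inequalities \eqref{up} and \eqref{low} then hold for this model with the same proofs: one writes $\phi(x+j_\ep(z))$ in place of $\phi(x+z)$, and \eqref{fenchel} is applied separately for each $z$.

The function \eqref{g} of this model is
\[
g_\ep(x)=m-\tfrac12\kappa(\sigma+\ep)^2+f(x)-\vr x-\int\big\{\psi_\ep((-j_\ep(z))\wedge x)+z\one_{\{|z|\le1\}}-\chi_\ep(z)\big\}\nu(dz).
\]
The integrand is non-negative for $|z|\le x\wedge1$ and at least $-z^+-2$ elsewhere. Its lower limit as $\ep\to0$ is at least the integrand in \eqref{g}. Fatou's lemma gives $\limsup_{\ep\to0}g_\ep(x)\le g(x)$. For $x>\bar\beta$, we thus have $g_\ep(x)<0$, and so $\beta_\ep\le x$, for all small $\ep$. Fix a sequence $\ep_n\to0$ along which $\beta_{\ep_n}$ converges to some $\beta\in[0,\bar\beta]$. We will show that this $\beta$ is optimal.

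\smallskip\emph{Step 2: Two estimates.}
For $D\in\cA(x)$, we have $X_t\one_{\{t<\tau\}}+D_{t\wedge\tau}\le x+\sup_{s\le t}Y_s$. Using $f(y)\le\vr y$ for $y\ge0$ and integrating by parts, we get
\begin{equation}\label{apriori}
J(x,D,\PP)\le x+\int_0^\infty\vr e^{-\vr t}\,\E^\PP\Big[\sup_{s\le t}Y_s\Big]dt\le x+C_0.
\end{equation}
The constant $C_0$ is finite because $\int_1^\infty z\,\nu(dz)<\infty$. By Doob's inequality, it can be chosen to serve for every $Y^\ep$ as well. Hence $x\le\phi_\ep(x)\le x+C_0$ for $x\ge0$.

We next claim that, for all $\Q\in\cQ$ and $T>0$,
\begin{equation}\label{couple}
\E^\Q\Big[\sup_{t\le T}|Y^\ep_t-Y_t|\Big]\le C_T\,d_\ep\Big(1+\E^\Q\int_0^T\Lambda_t\,dt\Big),
\end{equation}
with $C_T$ independent of $\ep$ and $\Q$. Assume the right side is finite. Since $p$ is Lipschitz near $0$, there is $y_0>0$ such that $\psi(y)-y\le Cy^2$ for $|y|\le y_0$. By \eqref{fenchel}, $|y||\theta-1|\le\ell(\theta)+Cy^2$ for these $y$. Take $y=y_0\chi_\ep(z)/d_\ep$ and integrate. Together with $|\xi|\le\xi^2/(2\kappa)+\kappa/2$, this gives
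\[
\ep|\xi_t|+\int|\chi_\ep||\theta_t-1|\,d\nu\le Cd_\ep(1+\Lambda_t).
\]
Because $|\chi_\ep|\le d_\ep$, it follows that
\[
\ep^2+\int\chi_\ep^2\,\theta_t\,d\nu\le Cd_\ep^2(1+\Lambda_t).
\]
Under $\Q$, the first display bounds the drift of $Y^\ep-Y$. The second bounds the rate of the predictable quadratic variation of its martingale part. Doob's inequality now proves \eqref{couple}.

\smallskip\emph{Step 3: An upper bound for $V$.}
Set $\eta_\ep=\ep+\sqrt{d_\ep}$. Fix $x\ge0$, $T>0$, and $D\in\cA(x)$, with surplus $X$ and time of ruin $\tau$. Let
\[
\zeta=\inf\big\{t:|Y^\ep_t-Y_t|>\sqrt{d_\ep}\big\},\qquad S=\tau\wedge\zeta\wedge T,\qquad X^\ep_t=x+\eta_\ep+Y^\ep_t-D_{t\wedge S}.
\]
The jumps of $Y^\ep-Y$ have size at most $\ep$, so $X^\ep\ge X$ on $[0,S]$. Thus $D_{\cdot\wedge S}$ is admissible in the approximating model started at $x+\eta_\ep$, and ruin does not occur there before $S$.

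Let $\Q\in\cQ$ follow the feedback rule of $\phi_\ep$ along $X^\ep$ up to time $S$, and be neutral afterwards. Let $A^\ep$ be the accumulated payoff in the approximating model. Since $f$ is non-decreasing and $\ell\le\ell_\ep$, we have $A_S\le A^\ep_S$. On $\{S<\tau\}$, we also have $X_S\le\phi_\ep(X^\ep_S)$. So \eqref{up} gives
\begin{equation}\label{stopped}
\E^\Q\big[A_S+e^{-\vr S}X_S\one_{\{S<\tau\}}\big]\le\phi_\ep(x+\eta_\ep).
\end{equation}
In particular, $\E^\Q\int_0^T\Lambda_t\,dt\le e^{\vr T}(x+\eta_\ep+C_0)$. By \eqref{couple} and Markov's inequality, $\Q(\zeta\le T)\le C_{T,x}\sqrt{d_\ep}$, with a constant independent of $D$ and $\ep$.

Under $\Q$, the process $Y_{S+\cdot}-Y_S$ is independent of $\cF_S$ and has its reference law. By the argument for \eqref{apriori}, the conditional expectation of the payoff after $S$ is at most $e^{-\vr S}(X_S+C_0)\one_{\{S<\tau\}}$. Combining this with \eqref{stopped}, we obtain
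\[
J(x,D,\Q)\le\phi_\ep(x+\eta_\ep)+C_0\big(e^{-\vr T}+C_{T,x}\sqrt{d_\ep}\big).
\]
The right side does not depend on $D$, so it bounds $V(x)$. Letting $\ep\to0$ and then $T\to\infty$ gives
\begin{equation}\label{Vup}
V(x)\le\liminf_{\ep\to0}\phi_\ep(x+\eta_\ep).
\end{equation}

\smallskip\emph{Step 4: The threshold $\beta$ attains this bound.}
Now let $X$, $\tau$, and $A$ correspond to $D^\beta$. Fix $T>0$ and $\Q\in\cQ$ with $J(x,D^\beta,\Q)<\infty$. We may take the kernel to be neutral after $\tau$. Then $\E^\Q\int_0^T\Lambda_t\,dt<\infty$. Also $\E^\Q[A_T]<\infty$, because
\[
A_T-A_{\tau\wedge T}\le Tf(\beta)+\sup_{t\le T}\big(Y_{(\tau\wedge T+t)\wedge T}-Y_{\tau\wedge T}\big),
\]
and $Y$ has its reference law after $\tau$.

Let $D^n$, $X^n$, $\tau_n$, and $A^n$ correspond to the $\beta_{\ep_n}$-threshold strategy in the $\ep_n$-model, started at $x+\eta_{\ep_n}$. For large $n$, the penalty rate in that model equals $\Lambda$, because either $p_{\ep_n}=p$ or $\theta$ is bounded. Set
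\[
\Delta_n=\eta_{\ep_n}+|\beta_{\ep_n}-\beta|+\sup_{t\le T}|Y^{\ep_n}_t-Y_t|.
\]
By \eqref{couple}, $\Delta_n\to0$ in $L^1(\Q)$, and hence almost surely along a subsequence. By \eqref{thr}, we have $|D^n-D^\beta|\le\Delta_n$ and $|X^n-X|\le2\Delta_n$ on $[0,T]$. It follows that $A^n\le A+3\Delta_n$ on $[0,T]$. So \eqref{low} gives
\[
\phi_{\ep_n}(x+\eta_{\ep_n})\le\E^\Q\big[A_{\tau_n\wedge T}+3\Delta_n\big]+e^{-\vr T}(\beta_{\ep_n}+C_0).
\]

Work along the subsequence. If $X_t<0$ for some $t\le T$, then $X^n_t<0$ for large $n$. Hence $\limsup_n(\tau_n\wedge T)\le\tau\wedge T$. The process $A$ is non-decreasing and right-continuous, and $A_T$ is integrable. The reverse Fatou lemma and \eqref{Vup} therefore give
\[
V(x)\le\E^\Q[A_{\tau\wedge T}]+e^{-\vr T}(\beta+C_0).
\]
Letting $T\to\infty$, we get $V(x)\le J(x,D^\beta,\Q)$. Since $x$ and $\Q$ were arbitrary, $\beta$ is optimal.
\end{proof}

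\section{Optimal strategy and dependency on the penalty}\label{sec_4}

We now examine how far Assumption \ref{as_main} can be relaxed. All examples in this section are Cram\'er--Lundberg models: $Y_t$ equals $ct$ minus a compound Poisson process with rate $1$ and positive jumps, whose density $\pi$ is continuous on $\R_+$.

\begin{theorem}\label{thm_sharp}
In each of the following cases, there are a Cram\'er--Lundberg model of the stated kind and a discount rate for which Assumption \ref{as_f} holds, but no threshold is optimal.
\begin{enumerate}
\item[(1)] $p$ is any finite response function such that $\log p$ is strictly concave on some interval $[0,y]$ with $y>0$; the claims are exponential; and $f=0$.
\item[(2)] $p(y)=e^{\kappa y}$ with $\kappa>0$; the hazard rate of the claims is at most $\gamma$, for any given $\gamma>\kappa$; and $f=0$.
\item[(3)] $p(y)=e^{\kappa y}$ with $\kappa>0$; the claims are exponential; and $f$ is a suitable convex, piecewise linear function.
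\end{enumerate}
Consequently, for the power divergence \eqref{power} with $\kappa>0$ and $f=0$, every model with a log-convex claim tail has an optimal threshold if and only if $\alpha\le1$.
\end{theorem}

The three examples come from one construction. Fix a finite $p$, a claim distribution, a number $v>0$, and a non-decreasing Lipschitz $f$ with $f(0)=0$. Define
\begin{equation}\label{K0}
K_0(x)=\pi(x)\big(\psi(x+v)-\psi(x)\big)-p(x+v)\Pi(x),\qquad\Phi(x)=f(x)+\int_0^xK_0(y)\,dy.
\end{equation}
By differentiating, one checks that
\begin{equation}\label{Phi}
\Phi(x)=f(x)+\psi(v)-\int_0^x\psi(z)\pi(z)\,dz-\psi(x+v)\Pi(x)\le f(x)+\psi(v).
\end{equation}
Hence $\vr^*=\sup_{x>0}\Phi(x)/x$ is finite.

\begin{lemma}\label{lem_ce}
Suppose $\vr^*$ exceeds both the Lipschitz constant of $f$ and $\limsup_{x\downarrow0}\Phi(x)/x$. If $\vr<\vr^*$ is close enough to $\vr^*$ and $c=\psi(v)+\vr v$, then Assumption \ref{as_f} holds and no threshold is optimal.
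\end{lemma}

\begin{proof}
Choose $\vr_0$ larger than the two quantities in the hypothesis, and $\eta>0$, such that $\vr_0+\eta<\vr^*$. Choose $x_0>0$ with $\Phi(x)\le\vr_0x$ on $[0,x_0]$. Let $\vr\in[\vr_0+\eta,\vr^*)$. Then Assumption \ref{as_f} holds.

Let $\phi(x)=x+v$ for $x\ge0$ and $\phi(x)=0$ for $x<0$. Define $\cH^{\xi,\theta}$ and $\cH$ as before, with $\sigma=0$. By \eqref{Phi},
\[
\cH\phi(x)=\Phi(x)-\vr x.
\]
Under each strategy used below, $X$ is bounded above and ruin occurs only at a claim, so $\phi(X_\tau)=0$. Identity \eqref{ito} holds with $R=0$, by the chain rule between claims.

Use the feedback rule \eqref{feedback} with $L=x_0+\psi(v)/\eta$. Then $G=\cH\phi$ on $[0,L]$, and $G(x)\le\psi(v)-\eta x\le0$ for $x>L$. Therefore
\begin{equation}\label{Gce}
G(x)\le-\eta x\quad\text{on }[0,x_0],\qquad G\le(\vr^*-\vr)L\quad\text{on }\R_+.
\end{equation}
Under $D^0$, the surplus is zero until the first claim. Since $\cH\phi(0)=0$, identity \eqref{ito} gives
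\begin{equation}\label{zero}
\inf_\Q J(x,D^0,\Q)=x+v,\qquad x\ge0.
\end{equation}

\smallskip\emph{Step 1: No positive threshold is optimal.}
Let $b>0$, $x=0$, and $\Q=\Q^\phi(D^b)$. By \eqref{ito},
\[
J(0,D^b,\Q)\le v+\int_0^\infty e^{-\vr t}\,\E^\Q\big[G(X_t)\one_{\{t<\tau\}}\big]dt.
\]
Before the first claim, $X_t=(ct)\wedge b$. If $b\le x_0$, the right side is less than $v$, by \eqref{Gce}. If $b>x_0$, note that the $\Q$-intensity of claims is at most $p(x_0+v)$ while $X\le x_0$. Hence
\[
J(0,D^b,\Q)\le v-\int_0^{x_0/c}\eta\,ct\,e^{-(\vr^*+p(x_0+v))t}\,dt+\frac{(\vr^*-\vr)L}{\vr}.
\]
The integral does not depend on $b$. It is bounded away from zero as $\vr$ varies, because $\psi(v)\le c\le\psi(v)+\vr^*v$. For $\vr$ close to $\vr^*$, we conclude from \eqref{zero} that $J(0,D^b,\Q)<v\le V(0)$ for all $b>0$.

\smallskip\emph{Step 2: The threshold zero is not optimal.}
Because $\vr<\vr^*$, there is $x_1>0$ with $\cH\phi(x_1)>0$. By continuity, there is $w>0$ such that
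\[
c+f(x_1)-\vr(\phi(x_1)+w)-\int\psi\big(\phi(x_1)+w-\phi(x_1+z)\big)\nu(dz)\ge0.
\]
By \eqref{fenchel}, $\cH^{\xi,\theta}\phi(x_1)\ge w\,(\vr+\int\theta\,d\nu)$ for all $(\xi,\theta)$. Starting from $x_1$, let $D$ pay dividends at rate $c$ until the time $T_1$ of the first claim, and then follow the threshold zero. For every $\Q\in\cQ$, identity \eqref{ito} and $\cH^{\xi,\theta}\phi(0)\ge0$ give
\[
J(x_1,D,\Q)\ge x_1+v+w\lim_{T\to\infty}\E^\Q\int_0^{T_1\wedge T}e^{-\vr t}\Big(\vr+\int\theta_t\,d\nu\Big)dt.
\]
Since $\int\theta_t\,d\nu$ is the $\Q$-intensity of claims, the expectation equals $1-e^{-\vr T}\Q(T_1>T)$. Thus $V(x_1)\ge x_1+v+w$, which exceeds the value in \eqref{zero}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sharp}]
In each case, we check the hypothesis of Lemma \ref{lem_ce}.

\smallskip\emph{Case 1.} Choose $v>0$ such that $\log p$ is strictly concave on $[0,2v]$. Let $\Pi(z)=e^{-\gamma z}$ with $\gamma=p(v)/\psi(v)$. By \eqref{K0},
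\[
K_0(x)=e^{-\gamma x}p(x+v)\left(\gamma\int_0^v\frac{p(x+y)}{p(x+v)}\,dy-1\right).
\]
For $y<v$, the integrand is strictly increasing in $x\in[0,v]$. So $K_0(0)=0$ and $K_0>0$ on $(0,v]$. With $f=0$, we get $\Phi'(0)=0<\vr^*$.

\smallskip\emph{Case 2.} Choose $v$ so large that $h_0=\kappa/(1-e^{-\kappa v})<\gamma$. For claims with hazard rate $h$,
\[
K_0(x)=e^{\kappa(x+v)}\,\Pi(x)\big(h(x)/h_0-1\big).
\]
Let $h$ be continuous and strictly increasing, with $h(0)=h_0$ and $h\le\gamma$. Then $K_0(0)=0$ and $K_0>0$ on $(0,\infty)$. With $f=0$, we again get $\Phi'(0)=0<\vr^*$.

\smallskip\emph{Case 3.} Fix $\gamma>\kappa$, take $v$ as in Case 2, and let $h\equiv\gamma$, so that $K_0(0)>0$. Let $f(x)=K_0(0)(x-x_2)^+$ with $x_2>0$. Both $\Phi'(0)$ and the Lipschitz constant of $f$ equal $K_0(0)$. As $x_2\downarrow0$, we have $\Phi(3x_2)/(3x_2)\to\frac53K_0(0)$. So $\vr^*>K_0(0)$ for small $x_2$.

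\smallskip
The last statement follows from Theorem \ref{thm_main}(1) when $\alpha\le1$, and from Case 1 when $\alpha>1$.
\end{proof}

\end{document}
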